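# How fast can event-triggered optimization forget a transient? A dimension-free recovery law under metric subregularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric subregularity gives exponential convergence to the optimal set without strong convexity. We ask how fast a network can return, after a transient, to the same optimal point that it would otherwise have reached. The costs are smooth and convex, and their sum has global quadratic growth, which implies metric subregularity. The costs are accessed through samples, and both samples and broadcasts count as events. Suppose that accuracy $2^{-j}$ must be restored within time $T(j)$, in every dimension. For a fixed network and a fixed, sufficiently large condition number, we prove that the least possible event rate is of order $\sum_j 1/T(j)$. The lower bound allows arbitrary triggers, memory, randomization and choice of the optimal point. Consequently, a dimension-free recovery law $2^{-\Omega(t)}$ is attainable at a finite event rate if and only if $\int_1^\infty\Omega(t)t^{-2}dt<\infty$. In particular, dimension-free exponential recovery is impossible.

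**Keywords:** Distributed optimization, Event-triggered, Metric subregularity, Recovery time, Lower bound

## 1 Introduction

In distributed optimization, agents cooperate to minimize the sum of their private costs. Event-triggered schemes save resources by letting an agent broadcast [1, 2], or measure its gradient [3], only at selected instants.

Exponential convergence is classically derived from strong convexity, but error bounds can take its place [4]. Liang, Wang and Yin [5] obtained exponential convergence of a distributed primal-dual method from metric subregularity. Yu, Chen, Fan and Cheng [6] added a dynamic event trigger, with the aim of keeping that rate at a lower communication cost.

Strong convexity also provides a second property. Since the minimizer is unique, exponential convergence means that past disturbances are forgotten exponentially fast. This is the benefit sought by initialization-free and self-healing designs [7, 8]. Under metric subregularity, the optimal set may contain many points. Each gives an equilibrium of the methods in [5, 6], so a transient can change the decision permanently. Can a better algorithm or trigger restore exponential forgetting?

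Two lines of work are close to this question. Simple bilevel optimization selects a minimizer by a secondary objective; see [9] for accelerated regularization and [10] for lower bounds without an error bound. Here the selection is left to the algorithm, so the difficulty of any particular selection does not decide the matter. Ahn et al. [11] studied reproducibility. For methods that move in the span of past gradients, they showed that initialization errors decay exponentially under strong convexity and persist without it. They did not study recovery from a change at an unknown time. To our knowledge, the attainable recovery rates have not been characterized before.

We consider $N$ agents with smooth convex costs whose sum has global quadratic growth and condition number $\kappa$. Let $\nu^*(T)$ be the least event rate at which accuracy $2^{-j}$ can be restored within time $T(j)$, in every dimension. The contributions are as follows.

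1) For $\kappa\ge2^{22}$ and every nondecreasing $T$, we prove
$$\frac1{1200}\sum_{j\ge1}\frac1{T(j)}\ \le\ \nu^*(T)\ \le\ 1280\,N\sqrt\kappa\,\sum_{j\ge1}\frac1{T(j)}.\tag{1}$$
The lower bound counts only samples of the costs, so it holds even if communication is free. The upper bound uses a common clock and knowledge of $\kappa$, and has a positive minimum inter-event time.

2) In the same setting, we obtain an exact integral test for dimension-free recovery laws. The law $\exp(-t/\log^a t)$ is attainable precisely when $a>1$.

3) We show that exponential recovery is possible if the minimizer is unique or the dimension is fixed. The obstruction therefore needs both non-uniqueness and unbounded dimension.

The lower bound rests on a cost with many distance scales. The limit of any fast algorithm depends on a positive fraction of these scales, while one sample can check only one of them. Each such scale must be revisited regularly, and the frequencies of these visits add up.

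Sect. 2 collects preliminaries, and Sect. 3 gives the problem and the algorithm. Sect. 4 proves the results, Sect. 5 gives an example, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $d(x,X)$ for the distance from $x$ to $X$, and $a_+=\max\{a,0\}$. The indicator of a condition is $\mathbb 1[\cdot]$, and $\mathrm{col}\{\cdot\}$ stacks vectors.

### 2.2 Metric subregularity

**Definition 1** A map $H$ is *globally $k_0$-metrically subregular* if $d(z,H^{-1}(0))\le k_0\|H(z)\|$ for all $z$.

### 2.3 Two lemmas from convex optimization

**Lemma 1** (see [12]) *Let $\Psi$ be convex with 1-Lipschitz gradient. Let $\mathcal A(x)$ be the result of $B$ accelerated gradient steps with unit step size, started at $x$. For every minimizer $x^*$,*
$$\Psi(\mathcal A(x))-\Psi(x^*)\le\frac{2\|x-x^*\|^2}{(B+1)^2},\qquad\|\mathcal A(x)-x^*\|\le\|x-x^*\|.$$

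The first bound is Theorem 4.4 of [12]. Its proof keeps the auxiliary points within $\|x-x^*\|$ of $x^*$. The iterates are convex combinations of these points, which gives the second bound.

For a convex $F:\mathbb R^n\to[0,\infty)$, define the Moreau envelope
$$\mathcal EF(x)=\min_y\{\eta F(y)+\tfrac12\|x-y\|^2\},\qquad\eta=2^{-16}.$$
The minimizer $y$ is the *proximal point* of $F$ at $x$. It is standard that $\mathcal EF$ is convex with 1-Lipschitz gradient $x-y\in\eta\,\partial F(y)$, and that $F(y)\le F(x)$.

**Lemma 2** *Let $F\le G$ be two such functions, and let $y$ be the proximal point of $F$ at $x$. If $F(y)=G(y)$, then $\mathcal EF$ and $\mathcal EG$ have the same value and gradient at $x$.*

*Proof* The point $y$ also solves the minimization problem for $G$. □

### 2.4 Graph theory

Let $\mathcal G$ be an undirected graph on $N\ge2$ agents with Laplacian $L$, and put $\bar L=L\otimes I_n$. If $\mathcal G$ is connected, it has a spanning tree, and the second smallest eigenvalue $\lambda_2$ of $L$ is positive.

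## 3 Problem formulation and algorithm design

### 3.1 Problem formulation

The agents hold costs $\psi=(\psi_1,\dots,\psi_N)$ and solve
$$\min_{x\in\mathbb R^n}\ \Psi(x):=\sum_{i=1}^N\psi_i(x).$$
The optimal set is $X^*$. We normalize the units of length and cost.

**Assumption 1** Each $\psi_i$ is convex and differentiable, $\nabla\Psi$ is 1-Lipschitz, and $X^*$ meets the closed unit ball. For a given $\kappa\ge1$,
$$\Psi(x)-\min\Psi\ge\frac1{2\kappa}d^2(x,X^*)\qquad\text{for all }x.\tag{2}$$

**Assumption 2** The graph $\mathcal G$ is connected.

Let $\mathcal P_n$ be the class of costs on $\mathbb R^n$ satisfying Assumption 1. These costs meet the subregularity condition of [5, 6] uniformly in $n$.

**Lemma 3** *Under Assumptions 1–2, the primal-dual map*
$$H(\mathbf x,\mathbf q)=\mathrm{col}\{\nabla\psi(\mathbf x)+\bar L\mathbf x+\bar L\mathbf q,\ -\bar L\mathbf x\},\qquad\nabla\psi(\mathbf x)=\mathrm{col}\{\nabla\psi_i(x_i)\},$$
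*is globally $k_0$-metrically subregular, with $k_0$ depending only on $\kappa$ and $\mathcal G$.*

*Proof* Each $\nabla\psi_i$ is 1-Lipschitz, because the Bregman divergence of $\psi_i$ is at most that of $\Psi$. Let $h=\|H(\mathbf x,\mathbf q)\|$, and let $\bar x$ be the mean of the $x_i$. Then $\|\mathbf x-\mathbf 1\otimes\bar x\|\le h/\lambda_2$. Summing the first component of $H$ over the agents gives $\|\nabla\Psi(\bar x)\|\le\sqrt N(1+1/\lambda_2)h$.

By (2) and convexity, $d(\bar x,X^*)\le2\kappa\|\nabla\Psi(\bar x)\|$. Hence $\|\mathbf x-\mathbf x^*\|=O(h)$ for some $\mathbf x^*=\mathbf 1\otimes x^*$ with $x^*\in X^*$. Choose $\mathbf q^*$ with $\bar L\mathbf q^*=-\nabla\psi(\mathbf x^*)$ and $\mathbf q-\mathbf q^*\perp\ker\bar L$. Then $\lambda_2\|\mathbf q-\mathbf q^*\|\le2h+\|\mathbf x-\mathbf x^*\|$. □

An *algorithm* runs in continuous time and has two kinds of *events*. In a *sample*, agent $i$ picks a point and obtains the value and gradient of its current cost there. In a *broadcast*, it sends a message to its neighbors.

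Samples are the only source of information about the costs. The event times, the sample points and the estimates $x_i(t)$ are measurable functions of time, a random seed and the information received so far. For the lower bound, all agents may share all their information for free.

Let $T:\{1,2,\dots\}\to(0,\infty]$ be nondecreasing, with $T(1)<\infty$. The value $T(j)=\infty$ imposes no requirement.

**Definition 2** An algorithm has *recovery times* $T$ on $\mathcal P_n$ if there are targets $\sigma(\psi)\in X^*(\psi)$ with the following property. Let $\psi',\psi\in\mathcal P_n$ and $s\ge0$. Suppose that the costs are $\psi'$ on $[0,s]$ and $\psi$ afterwards, and that the change is not announced. Then, for each $j$ and each $t\ge s+T(j)$,
$$\max_i\|x_i(t)-\sigma(\psi)\|\le2^{-j}\tag{3}$$
with probability at least $9/10$. The algorithm has *rate* $\nu$ if, whenever the costs never change, it uses at most $\nu t$ events in $[0,t]$ for all $t\ge T(1)$.

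We define $\nu^*(T)$ as the infimum of all $\nu$ such that, for every $n$, some algorithm has recovery times $T$ and rate $\nu$ on $\mathcal P_n$.

*Remark 1* The target may depend on the entire costs, the graph and the seed. It only has to be independent of the past. The rate is restricted only when the costs never change, so a trigger may fire as often as it likes after detecting a change. A positive minimum inter-event time for each agent implies a finite rate.

### 3.2 Algorithm design

Put $B=\lceil4\sqrt\kappa\rceil$, $\xi_0=0$ and $\xi_{p+1}=\mathcal A(\xi_p)$.

**Lemma 4** *Under Assumption 1, $\xi_p$ converges to a point $\sigma(\psi)\in X^*$, and $\|\xi_p-\sigma(\psi)\|\le2^{2-p}$.*

*Proof* Lemma 1 and (2) give $d(\xi_{p+1},X^*)\le\frac12d(\xi_p,X^*)$. Lemma 1 also gives $\|\xi_{p+1}-\xi_p\|\le2d(\xi_p,X^*)\le2^{1-p}$. □

The algorithm recomputes this sequence repeatedly, running short computations often and long ones rarely. Suppose that $S=\sum_j1/T(j)<\infty$. Since $T$ is nondecreasing,
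$$\sum_{a\ge0}2^a/T(2^a)\le2S.\tag{4}$$
For each $a\ge0$ with $T(2^a)<\infty$ we use one *thread*, with parameters
$$p_a=2^{a+3},\qquad\varepsilon_a=2^{2-p_a}.$$
Let $P_a$ be the largest power of two not exceeding $4S\,T(2^a)/2^a$. By (4), $\sum_a1/P_a\le1$. Kraft's theorem [13] provides prefix-free binary words of lengths $\log_2P_a$. Read as low-order digits, they define disjoint residue classes $\mathcal S_a$ modulo $P_a$.

---

**Algorithm 1** Multiscale recomputation

**Initialization:** Fix a rooted spanning tree. Divide time into slots $(l\Delta,(l+1)\Delta]$, $l\ge0$, where $\Delta=1/(64BS)$. The root keeps registers $z_a$, initially empty.

**Update flows:** In each slot $l\in\mathcal S_a$, do the following.

**S. 1.** The root sends the current point of thread $a$ down the tree. Each agent samples there, and the gradients are summed up the tree.

**S. 2.** The root advances thread $a$ by one gradient step in the computation of $\xi_{p_a}$. After every $Bp_a$ steps, called a *pass*, it stores the result in $z_a$ and restarts the thread at $0$.

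**S. 3.** The root finds the largest $A$ such that threads $0,\dots,A$ have each completed a pass and $\|z_b-z_{b-1}\|\le2\varepsilon_{b-1}$ for $1\le b\le A$.

**S. 4.** The root sends $z_A$ down the tree as the common estimate, or $0$ if there is no such $A$.

---

A slot contains at most $4N$ events, which we place at distinct multiples of $\Delta/(4N)$.

*Remark 2* Recomputation is a classical route to self-stabilization [14]. The schedule is of pinwheel type [15], and the test in S. 3 follows the idea of Lepski [16]. The substance of (1) is that no adaptive trigger improves on this schedule by more than a factor independent of $T$.

## 4 Main results

### 4.1 Recovery times of the algorithm

**Theorem 1** *Let Assumptions 1–2 hold and $S<\infty$. In every dimension, Algorithm 1 has recovery times $T$ and rate $1280N\sqrt\kappa\,S$. Its events are at least $\Delta/(4N)$ apart. Bound (3) holds surely, even if all data sampled, stored or sent up to time $s$ are corrupted, provided that the clock, tree and schedule are intact.*

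*Proof* The rate is at most $4N/\Delta=256NBS\le1280N\sqrt\kappa\,S$. The passes of thread $b$ repeat with period $Bp_bP_b\Delta\le T(2^b)/2$. Hence a whole pass takes place in $(s,s+T(2^b)]$, and afterwards $z_b=\xi_{p_b}$.

Let $2^a\le j<2^{a+1}$ and $t\ge s+T(j)$. The estimate at time $t$ was computed with correct registers $z_0,\dots,z_a$. By Lemma 4, they pass the test in S. 3, so $A\ge a$. Whatever the other registers contain,
$$\|z_A-\sigma(\psi)\|\le\varepsilon_a+2\sum_{b\ge a}\varepsilon_b\le4\varepsilon_a\le2^{-j}.\qquad\square$$

### 4.2 One scale

The lower bound uses several established devices: chains of affine functions [17] with triangular normals [18], smoothing [19], random orthonormal frames [20], and a norm term that neutralizes distant samples [21]. The new ingredients are a pair of costs that differ at only one scale, and a way to combine many scales without losing quadratic growth.

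Fix $\alpha\in(0,1/2]$, an integer $\Lambda$, and orthonormal vectors $v_0,\dots,v_{\Lambda+1}$. For $1\le l\le\Lambda+1$, put
$$b_l=(1-\alpha)^{(l-1)/2},\qquad\tau_l=\alpha b_l^2/9.$$
Let $c_0=\sqrt{1-\tau_1}$, $c_l=\alpha b_l/3$ for $1\le l\le\Lambda$, and $c_{\Lambda+1}=\sqrt{\tau_{\Lambda+1}}$. Then $\sum_{i\ge l}c_i^2=\tau_l\le1/18$ for $l\ge1$. Define
$$e=\sum_{i=0}^{\Lambda+1}c_iv_i,\qquad w_l=\sum_{i<l}c_iv_i+b_lv_l\quad(1\le l\le\Lambda).$$
These satisfy
$$\|e\|=1,\qquad\|w_l\|^2\le2,\qquad b_lc_l=3\tau_l,\qquad\langle w_l,e\rangle=1+2\tau_l.\tag{5}$$
Consider the pieces
$$g_0(x)=4(\|x\|-3),\qquad g_l(x)=1+\tau_l-\langle w_l,x\rangle,\qquad g_\infty(x)=1-\langle e,x\rangle,$$
and the functions
$$\begin{aligned}h^J&=\max\{0,g_0,g_1,\dots,g_J\},&h&=\max\{h^\Lambda,g_\infty\},\\h^\flat&=\max\{0,g_0,g_\infty,2g_\infty-\tfrac14\},&h'&=\max\{h,h^\flat\}.\end{aligned}$$

The two functions of interest are $h$ and $h'$. The minorant $h^J$ of $h$ depends only on $v_0,\dots,v_J$, and the minorant $h^\flat$ of $h'$ depends only on $e$. The next lemma will imply that $h$ reveals $e$ only gradually, whereas $h'$ reveals nothing except $e$.

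**Lemma 5** *The following statements hold, with (b) and (c) valid for all sufficiently small $\delta>0$, depending only on $\alpha$ and $\Lambda$.*

*(a) All four functions are convex and 4-Lipschitz. They equal $g_0$ for $\|x\|\ge7$ and are at most $16$ for $\|x\|\le7$. If $h(x)\ne h'(x)$, then $h(x)>1/4$. The common zero set $Z$ of $h$ and $h'$ satisfies*
$$e\in Z\subset\{x:\|x\|\le3,\ \langle e,x\rangle\ge1\},\qquad d(x,Z)\le5h(x).$$

*(b) Let $r\ge1$ be an integer with $r\alpha\le1$, and let $J'=J+2r\le\Lambda$. Suppose that $|\langle v_i,x\rangle|\le\delta\|x\|$ for all $i>J$, and that*
$$x-y\in\lambda\,\partial h^{J'}(y),\qquad0\le\lambda\le(r\alpha)^2/48.$$
*Then $h^{J'}(y)=h(y)$.*

*(c) If $|\langle v_i-c_ie,y\rangle|\le\delta\|y\|$ for all $i$, then $h^\flat(y)=h'(y)$.*

*Proof* (a) Each affine piece has slope at most $2$ and is at most $2+2\|x\|$. This proves the first two assertions. If $h'(x)>h(x)$, then $2g_\infty(x)-\frac14>g_\infty(x)$, so $h(x)>1/4$.

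The inclusions follow from (5) and the definitions. All of $g_0,\dots,g_\Lambda,g_\infty$ are at most $-1$ at $2e$. By convexity, $(x+2h(x)e)/(1+h(x))\in Z$. Since $\|x-2e\|\le5+h(x)/4$, this point is within $5h(x)$ of $x$.

In (b) and (c), we may assume that $\|y\|<7$. Write $y_i=\langle v_i,y\rangle$ and $\theta=\langle e,y\rangle$. Constants in $O(\delta)$ depend only on $\alpha$ and $\Lambda$.

(b) If $g_0$ is active at $y$, its gradient is a positive multiple of $y$. Therefore
$$y=x^\circ+\sum_{l=1}^{J'}\lambda_lw_l,\qquad\lambda_l\ge0,\qquad\sum_l\lambda_l\le\lambda,$$
where $x^\circ$ is a multiple of $x$. This identity gives $\|x^\circ\|\le8$. It follows that $y_i=O(\delta)$ for $i>J'$, and
$$-O(\delta)\le y_i\le\lambda_ib_i+\lambda c_i+O(\delta)\qquad(J<i\le J').\tag{6}$$
We use the identity
$$g_l(y)=1-\theta+\tau_l-b_ly_l+\sum_{i\ge l}c_iy_i.\tag{7}$$
Every piece of $h$ omitted from $h^{J'}$ is thus at most $1-\theta+\tau_{J'+1}+O(\delta)$ at $y$.

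Choose $l\in(J,J+r]$ with $\lambda_l\le\lambda/r$. Then
$$\lambda_lb_l^2+\lambda b_lc_l\le\tau_l\Big(\frac{9\lambda}{r\alpha}+3\lambda\Big)\le\frac{r\alpha}4\tau_l.$$
By (6) and (7),
$$g_l(y)\ge1-\theta+\tau_l(1-r\alpha/4)-O(\delta).$$
On the other hand, $\tau_{J'+1}\le\tau_l(1-\alpha)^r\le\tau_l(1-r\alpha/2)$. So $g_l(y)$ exceeds every omitted piece by at least $\alpha\tau_\Lambda/4-O(\delta)>0$.

(c) Here $y_i=c_i\theta+O(\delta)$, so (5) gives
$$g_l(y)=1-\theta+\tau_l(1-2\theta)+O(\delta).$$
For $\theta>1/2$, the main term is less than $1-\theta$. For $\theta\le1/2$, it is at most $\frac{10}9(1-\theta)<2(1-\theta)-\frac14$. By compactness of $[-7,7]$, it stays below $\max\{g_\infty,2g_\infty-\frac14\}$ by a positive margin. This margin absorbs the error term. □

### 4.3 Many scales

Fix $m$, and put $Q=m^2$ and $\rho_k=2^{-12k}$. Write $x=(x^1,\dots,x^m)$ with $x^k\in\mathbb R^{n_0}$, so that $n=mn_0$. In block $k$, use the construction above with
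$$\alpha_k=2^{-k},\qquad\Lambda_k=2^{k+1}Q,$$
and set $u_k(x)=\rho_kh_k(x^k/\rho_k)$. The map $u=(u_1,\dots,u_m)$ is 4-Lipschitz.

With the cost $\|u(x)\|^2$, one sample could inspect all blocks. We use instead a comparable function that hides the small blocks. For $u\in\mathbb R^m$ and $\gamma\ge0$, let
$$M_\gamma(u)=\Big(\sum_k\big(u_k-16\rho_k\mathbb 1[\gamma\ge40\rho_k]\big)_+^2\Big)^{1/2},\qquad\Phi(u)=\sup_{\gamma\ge0}\Big\{\gamma M_\gamma(u)-\frac{\gamma^2}2\Big\}.$$

**Lemma 6** *The function $\Phi$ is convex and nondecreasing in each coordinate. For $u\ge0$,*
$$\tfrac14\|u\|^2\le\Phi(u)\le\tfrac12\|u\|^2,\qquad\|\pi\|\le2\|u\|\quad\text{for }\pi\in\partial\Phi(u).\tag{8}$$
*Moreover, let $0\le\tilde u\le u$, and suppose that every $k$ with $\tilde u_k\ne u_k$ satisfies $u_k\le16\rho_k$ and $\|u\|\ge160\rho_k$. Then $\Phi(\tilde u)=\Phi(u)$.*

*Proof* Each $M_\gamma$ is convex, nondecreasing and at most $\|\cdot\|$. Hence $\Phi$ is convex and nondecreasing, with $0\le\Phi\le\frac12\|\cdot\|^2$ everywhere. The subgradient inequality, with a step of length $\|u\|$ along $\pi$, gives the bound on $\pi$. At $u=0$ the only subgradient is $0$.

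The vector subtracted in $M_\gamma$ has norm at most $\gamma/2$. Thus $M_\gamma(u)\ge\|u\|-\gamma/2$ for $u\ge0$, and $\gamma=\|u\|/2$ gives the lower bound.

Values $\gamma<\|u\|/4$ contribute less than $\|u\|^2/4$, so they can be dropped from the supremum defining $\Phi(u)$. For the remaining values, the hypothesis gives $M_\gamma(\tilde u)=M_\gamma(u)$. Hence $\Phi(u)\le\Phi(\tilde u)$, and monotonicity gives equality. □

Let $F=\Phi\circ u$. Define $F_k$ in the same way, with $h_k$ replaced by $h'_k$ in block $k$ only. Put
$$f=\mathcal EF,\qquad f_k=\mathcal EF_k.$$
All these costs have minimum $0$ and optimal set $X^*=\prod_k\rho_kZ_k$, which meets the unit ball. Lemma 5(a) and (8) give $F_k\ge F\ge d^2(\cdot,X^*)/100$. Therefore
$$f_k\ge f\ge\frac{d^2(\cdot,X^*)}{100/\eta+2}\ge\frac{d^2(\cdot,X^*)}{2\cdot2^{22}}.$$
Giving every agent the cost $f/N$, or every agent $f_k/N$, produces an element of $\mathcal P_n$ whenever $\kappa\ge2^{22}$. We refer to these instances as $f$ and $f_k$.

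Define the *scale* of a point, and a set of weights, by
$$k(x)=\#\{k\in\{1,\dots,m\}:\|u(x)\|<320\rho_k\},\qquad\omega(k,k')=\max\{2^{-|k-k'|},2^{-k}\}.$$
For every $k'\in\{0,\dots,m\}$,
$$\sum_{k=1}^m\omega(k,k')\le4.\tag{9}$$

**Lemma 7** *(a) The costs $f$ and $f_k$ have the same value and gradient at $x$ unless $\rho_k/8<\|u(x)\|<320\rho_k$. In that range, $k(x)=k$.*

*(b) Let $\delta$ be small. Suppose that, in each block, $|\langle v_i^k,x^k\rangle|\le\delta\|x^k\|$ for all $i>J^k$, and that*
$$\tilde J^k:=J^k+2^{k+1}\omega(k,k(x))\le\Lambda_k.$$
*Then replacing every $h_k$ by $h_k^{\tilde J^k}$ does not change the value or gradient of $f$ at $x$.*

*Proof* Put $U=\|u(x)\|$. Let $\tilde u\le u$ be either $u$ itself or its truncation from (b). Let $y$ be the proximal point of $\Phi\circ\tilde u$ at $x$. Since $\Phi(\tilde u(y))\le\Phi(\tilde u(x))$, (8) gives $\|\tilde u(y)\|\le2U$.

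The convex chain rule [22] gives $\pi\in\partial\Phi(\tilde u(y))$ such that
$$x^k-y^k\in\eta\pi_k\,\partial\tilde h_k(y^k/\rho_k),\qquad\pi\ge0,\qquad\|\pi\|\le4U,\tag{10}$$
where $\tilde h_k$ is the function used in block $k$. Thus $\|x-y\|\le16\eta U$, and
$$U/2\le\|u(y)\|\le2U.\tag{11}$$

(a) Take $\tilde u=u$. If the values or gradients differ, Lemma 2 gives $F(y)\ne F_k(y)$. By Lemma 5(a), $u_k(y)>\rho_k/4$, and the modified $k$th entry is at most $16\rho_k$. Lemma 6 then forces $\|u(y)\|<160\rho_k$. Now (11) gives the stated range. Since $320\rho_{k+1}<\rho_k/8$, we have $k(x)=k$ there.

(b) Let $k\le k(x)$. After division by $\rho_k$, the multiplier in (10) satisfies
$$\frac{\eta\pi_k}{\rho_k}\le1280\,\eta\,2^{-12(k(x)-k)}\le\frac{\omega(k,k(x))^2}{48}.$$
Lemma 5(b), with $r=2^k\omega(k,k(x))$, gives $\tilde u_k(y)=u_k(y)$.

Let $k>k(x)$. Then $\|u(y)\|\ge160\rho_k$ by (11). By Lemma 5(a), either $\tilde u_k(y)=u_k(y)$ or $u_k(y)\le16\rho_k$. Lemma 6 now gives $\Phi(\tilde u(y))=\Phi(u(y))$, and Lemma 2 applies. □

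### 4.4 The lower bound

Fix $\nu$ and $T$. For $K\in\{1,2,4,\dots\}$, put
$$T_K=T(32K),\qquad\epsilon_K=2^{-32K}.$$
Call $K$ *fast* if $\nu T_K\le K^2/16$.

Run an algorithm, with the same seed, on each of the unchanging costs $f,f_1,\dots,f_m$. For $k\in[K,2K)$, consider the estimates of agent 1 at time $T_K$ on $f$ and on $f_k$. Call $k$ *separated* unless both estimates are within $\epsilon_K$ of $X^*$ and within $4\epsilon_K$ of each other.

**Lemma 8** *Choose the $m$ frames uniformly at random, independently of each other and of the seed. If $n_0$ is large enough in terms of $m$, then every algorithm of rate $\nu$ has the following property with probability at least $9/10$. For every fast $K$ with $2K-1\le m$, at least $3K/4$ indices in $[K,2K)$ are separated.*

*Proof* Fix the seed, and take $\delta$ small in terms of $m$. Only the first $Q$ samples matter. We extend the algorithm by default values to any sequence of answers on which it is undefined.

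We use one probabilistic fact. If $v$ is uniform on the unit sphere of a $D$-dimensional subspace and $x$ is fixed, then Chebyshev's inequality gives
$$\Pr\{|\langle v,x\rangle|>\delta\|x\|\}\le1/(\delta^2D).\tag{12}$$

*Step 1: the run on $f$.* Fix a sequence $(k_1,\dots,k_Q)\in\{0,\dots,m\}^Q$, and put
$$E_p^k=\sum_{p'\le p}\omega(k,k_{p'}),\qquad J_p^k=2^{k+1}E_p^k\le\Lambda_k.$$
Simulate the algorithm, answering its $p$th sample with the cost truncated at $J_p^k$ in each block. After $p$ answers, its next sample point and its estimates for the times $T_K$ depend only on the vectors $v_i^k$ with $i\le J_p^k$.

Conditional on these vectors, each remaining frame vector is uniform on a sphere whose dimension tends to infinity with $n_0$. Apply (12) and a union bound over all sequences and indices. With probability tending to one, every such point $x$ satisfies
$$|\langle v_i^k,x^k\rangle|\le\delta\|x^k\|\qquad\text{for all }k\text{ and all }i>J_p^k.\tag{13}$$
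The convergence is uniform over algorithms and seeds.

On this event, take $k_p$ to be the scale of the $p$th sample in the true run on $f$. By induction on $p$ and Lemma 7(b), the true run coincides with the simulation for this sequence. Hence it satisfies (13).

*Step 2: the run on $f_k$.* Simulate this run with $h_k^\flat$ in place of $h'_k$. The simulation depends on frame $k$ only through $e^k$. Conditional on $e^k$ and the other frames, each $v_i^k-c_i^ke^k$ has norm at most one and a uniform direction orthogonal to $e^k$.

By (12), with probability tending to one, every simulated proximal point or estimate $y$ satisfies
$$|\langle v_i^k-c_i^ke^k,y^k\rangle|\le\delta\|y^k\|\qquad\text{for all }i.\tag{14}$$
Lemmas 5(c) and 2 then show that the simulation is the true run on $f_k$. Choose $n_0$ so that the events of both steps hold together, for all $k$, with probability at least $9/10$.

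*Step 3: most blocks receive little work.* Let $K$ be fast, and let $p\le K^2/16$ be the number of samples on $f$ up to time $T_K$. By (9), $\sum_kE_p^k\le K^2/4$. So at least $3K/4$ indices $k\in[K,2K)$ have $E_p^k\le K$.

Fix such a $k$, omit its index from the block data, and put $J=J_p^k$. Since $1-\alpha\ge4^{-\alpha}$ and $\alpha J\le2K$,
$$\sqrt{\tau_{J+1}}\ge\tfrac13\,2^{-k/2-2K}\ge\tfrac13\,2^{-3K}.$$

Let $\rho_k\hat x$ and $\rho_k\hat x'$ be the $k$th blocks of the estimates on $f$ and $f_k$. Suppose that both estimates are within $\epsilon_K$ of $X^*$. Since $\epsilon_K/\rho_k\le1/2$, Lemma 5(a) gives $\|\hat x\|,\|\hat x'\|\le4$ and $\langle e,\hat x'\rangle\ge1/2$.

Consider the unit vector $\bar v=\tau_{J+1}^{-1/2}\sum_{i>J}c_iv_i$. By (13) and (14),
$$\langle\bar v,\hat x\rangle=O(\delta),\qquad\langle\bar v,\hat x'\rangle=\sqrt{\tau_{J+1}}\,\langle e,\hat x'\rangle+O(\delta).$$
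For small $\delta$, the distance between the estimates is therefore at least
$$\tfrac14\rho_k\sqrt{\tau_{J+1}}\ge\tfrac1{12}\,2^{12-27K}>4\epsilon_K.$$
Thus $k$ is separated. □

**Theorem 2** *Let $\kappa\ge2^{22}$. Suppose that, for every $n$, some possibly randomized algorithm has recovery times $T$ and rate $\nu$ on $\mathcal P_n$. Then*
$$\sum_{j\ge1}\frac1{T(j)}\le1200\,\nu.$$
*This remains true if only samples are counted as events.*

*Proof* Fix $m$, and take $n_0$ and random frames as in Lemma 8. Let $K$ be fast with $2K-1\le m$. Let $k\in[K,2K)$ and $s\ge0$. Besides the runs on $f$ and $f_k$, consider the run that switches from $f$ to $f_k$ at time $s$.

For fixed frames, Definition 2 shows that the following four statements about agent 1 hold together with probability at least $6/10$:

- on $f$, the estimate at $T_K$ is within $\epsilon_K$ of $\sigma(f)$;
- on $f$, the estimate at $s+T_K$ is within $\epsilon_K$ of $\sigma(f)$;
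- in the switched run, the estimate at $s+T_K$ is within $\epsilon_K$ of $\sigma(f_k)$;
- on $f_k$, the estimate at $T_K$ is within $\epsilon_K$ of $\sigma(f_k)$.

Suppose that the run on $f$ takes no sample of scale $k$ in $(s,s+T_K]$. By Lemma 7(a), the switch changes no answer in this interval, so the second and third estimates coincide. The four statements then imply that $k$ is not separated. Averaging over the frames gives
$$\Pr\{\text{the run on }f\text{ samples at scale }k\text{ in }(s,s+T_K]\}\ge\Pr\{k\text{ is separated}\}-\tfrac4{10}.$$

Sum over $k\in[K,2K)$ and use Lemma 8. The expected number of samples in $(s,s+T_K]$ with scale in $[K,2K)$ is at least
$$\Big(\frac9{10}\cdot\frac34-\frac4{10}\Big)K\ge\frac K4.$$
Every sample has exactly one scale. Counting samples in $[0,t]$, for $t\ge T(1)$, therefore gives
$$\sum_{K\text{ fast},\ 2K-1\le m}\Big\lfloor\frac t{T_K}\Big\rfloor\frac K4\le\nu t.$$
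Letting $t\to\infty$ and then $m\to\infty$ yields $\sum_{K\text{ fast}}K/T_K\le4\nu$. Every other $K$ has $K/T_K<16\nu/K$, and these terms sum to at most $32\nu$. By monotonicity,
$$\sum_{j\ge32}\frac1{T(j)}\le\sum_K\frac{32K}{T_K}\le1152\,\nu.$$

Finally, $\nu T(1)\ge1$. Otherwise no sample is taken by time $T(1)$, and (3) fails for one of the costs $\Psi(x)=\frac12\|x\pm v\|^2$, where $\|v\|=1$. So the first 31 terms contribute at most $31\nu$. □

Theorems 1 and 2 prove (1).

### 4.5 Consequences

Let $\Omega:[0,\infty)\to[0,\infty)$ be an increasing bijection. Call $\Omega$ *attainable* if there are $C\ge1$, $t_0>0$ and $\nu<\infty$ such that, for every $n$, some algorithm on $\mathcal P_n$ has the following two properties.

- On unchanging costs, it uses at most $\nu t$ events in $[0,t]$ for $t\ge t_0$.
- In the setting of Definition 2, its error is at most $C\,2^{-\Omega(t-s)}$ with probability at least $9/10$, for each $t\ge s+t_0$.

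**Corollary 1** *Let Assumptions 1–2 hold with $\kappa\ge2^{22}$. Then $\Omega$ is attainable if and only if*
$$\int_1^\infty\frac{\Omega(t)}{t^2}\,dt<\infty.$$
*In particular, no exponential law is attainable.*

*Proof* We have $\sum_j1/\Omega^{-1}(j)=\int_0^\infty\lfloor\Omega(t)\rfloor t^{-2}dt$, so this sum converges exactly when the stated integral does. For sufficiency, apply Theorem 1 to $T(j)=\Omega^{-1}(j)$, with $C=2$ and $t_0=T(1)$. For necessity, apply Theorem 2 to $T(j)=\max\{t_0,\Omega^{-1}(j+\log_2C)\}$. □

The integral has the same form as the Paley–Wiener condition for causal filters. The next result shows that a fast algorithm which forgets must keep sampling away from the optimal set, even if no speed of forgetting is required.

**Corollary 2** *Let $\kappa\ge2^{22}$ and $T(j)=o(j^2)$. Suppose that, for every $n$, a deterministic algorithm of rate $\nu$ satisfies (3) on unchanging costs with $s=0$. Suppose also that it converges to $\sigma(\psi)$, at any speed, after every switch to $\psi$. Then, on some unchanging cost in some dimension, the distance from its sample points to $X^*$ does not tend to zero.*

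*Proof* All large $K$ are fast. Lemma 8 gives frames with a separated index $k$, and hence $\sigma(f)\ne\sigma(f_k)$. A switch from $f$ to $f_k$ must therefore be noticed, however late it occurs. By Lemma 7(a), the run on $f$ takes arbitrarily late samples with $4d(x,X^*)\ge\|u(x)\|>\rho_k/8$. □

**Proposition 1** *Under Assumptions 1–2, recovery times $T(j)=O(j)$ are possible at a finite rate in each of these cases:*

*(a) the class is restricted to costs with a unique minimizer, with constants independent of $n$;*

*(b) the dimension $n$ is fixed.*

*Proof* Evaluate $\Psi$ and $\nabla\Psi$ once per slot, using the tree.

(a) A unit gradient step from $x$ to $x^+$ satisfies
$$\Psi(x^+)-\min\Psi\le\tfrac12\|x-x^*\|^2-\tfrac12\|x^+-x^*\|^2.$$
By (2), it divides the squared error by at least $1+1/\kappa$. Project onto the unit ball after each step. This does not increase the error and keeps it at most $2$.

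(b) Let the target be the least-norm minimizer $x^\dagger$. Let $x_\lambda$ minimize $\Psi+\frac\lambda2\|\cdot\|^2$, and put $d=d(x_\lambda,X^*)$. Then $\|x^\dagger\|-d\le\|x_\lambda\|\le\|x^\dagger\|\le1$. Strong convexity and (2) give
$$\frac\lambda2\|x_\lambda-x^\dagger\|^2+\frac{d^2}{2\kappa}\le\frac\lambda2\big(\|x^\dagger\|^2-\|x_\lambda\|^2\big)\le\lambda d.$$
Hence $\|x_\lambda-x^\dagger\|^2\le\lambda\kappa$.

Put $\beta_a=2^{-2^a}$ and $\lambda_a=\beta_a^2/\kappa$. Call $z$ a *certificate of level $a$* if $\|\nabla\Psi(z)+\lambda_az\|\le\lambda_a\beta_a$. Such a point is within $2\beta_a$ of $x^\dagger$ and can be checked in one slot. The ellipsoid method [17] finds one in $O(n^2(2^a+\log\kappa))$ slots.

In even slots, recheck the stored certificate, which also serves as the estimate. If the check fails, discard it and restart at level 0. In odd slots, run the ellipsoid method for the next level with the above step budget. Adopt its result if it passes the check, and otherwise repeat that level.

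After a switch, an invalid stored certificate is detected within $O(1)$ slots, and at most one ellipsoid run is wasted. So a valid certificate of level at least $a$ is held after $O(2^a)$ slots, with a constant depending on $n$ and $\kappa$. □

*Remark 3* Theorem 2 is a bound on samples, and it gives no bound on broadcasts alone. It covers sampled implementations of the flow in [6], but not an idealized flow that reads gradients continuously. The constant $2^{22}$ has not been optimized.

## 5 Example

The twelve scalar costs used in the simulation of [6] are quadratic outside an interval and vanish on it. The intervals intersect in $X^*=[0,1]$. For every $c\in[0,1]$, the state $(\mathbf x,\mathbf q)=(c\mathbf 1,0)$ is an equilibrium of the primal-dual flow. A fault that moves the agents from $c=0$ to $c=1$ is therefore never undone, although the distance to the optimal set is zero.

For this scalar problem, after rescaling, Proposition 1(b) restores exponential forgetting. Table 1 shows what is possible when the guarantee must hold in every dimension. Its entries follow from (1) and Proposition 1(a); no numerical experiment is involved.

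**Table 1** Least dimension-free event rate for fixed $N$ and fixed $\kappa\ge2^{22}$

| Recovery times | Unique minimizer | General optimal set |
|---|---|---|
| $T(j)=j$ | finite | infinite |
| $T(j)=j$, only down to accuracy $\varepsilon$ | $O(1)$ | $\Theta(\log\log(1/\varepsilon))$ |
| $T(j)=j\log(j+1)$ | finite | infinite |
| $T(j)=j\log^a(j+1)$, $a>1$ | finite | finite |

## 6 Conclusion

For smooth convex costs with global quadratic growth and a sufficiently large condition number, we determined the dimension-free event rate needed to forget a transient. It is $\sum_j1/T(j)$, up to a factor depending only on the network size and the condition number. Metric subregularity thus preserves exponential convergence to the optimal set, but not exponential recovery of an optimal point at a dimension-free event rate. The sharp dependence of (1) on $N$ and $\kappa$ remains open.
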